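# Approximating the Frobenius Number Within a Constant Factor in Time Nearly $n+\alpha^{\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency of a knapsack equation with $n$ variables and smallest coefficient $\alpha$ is classically decided from a table with one entry per residue modulo $\alpha$. We show that the threshold above which every right hand side is consistent, the Frobenius number, can be approximated without this table. For every integer $k\ge1$, a deterministic algorithm approximates it within a factor $2^{O(k)}$ in time $2^{O(k)}(n+\alpha^{1/k})$, up to a fixed polynomial in the bit length of the coefficients. The algorithm also solves the equation for every right hand side above its estimate. The same method approximates the worst integrality gap of the integer knapsack problem over large capacities, and the distance from a word to a binary linear code. The trade-off is the one Wagner's generalized birthday algorithm achieves on random data, but here it holds on every input. We also show that approximating the Frobenius number within any constant factor is NP-hard.

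---

Consider the Consistency Problem CP($\beta$): given positive integers $\alpha_1\le\dots\le\alpha_n$ with greatest common divisor 1, decide whether

$$\sum_{j=1}^n\alpha_jx_j=\beta,\qquad x_j\ge0\text{ integer},\tag{1}$$

has a solution. For $\alpha_1\ge2$, the largest $\beta$ with no solution is the *Frobenius number* $g$.

Babayev, Glover and Ryan [5] reduce the integer knapsack problem to a sequence of such problems by aggregating the objective with the constraint. They treat all right hand sides at once through the Group Problem GP($t$):

$$r_t=\min\Big\{\sum_j\gamma_jx_j\ :\ \sum_j\alpha_jx_j\equiv t\pmod\alpha,\ \ x_j\ge0\text{ integer}\Big\}.\tag{2}$$

Take $\alpha=\alpha_1$ and $\gamma_j=\alpha_j$. Then (1) is consistent exactly when $\beta\ge r_{\beta\bmod\alpha}$, and $g=\max_tr_t-\alpha$ [8]. The table of all $r_t$ is computed in [5] with $O(\min(n\alpha,n+\alpha^2))$ operations. The aggregation multipliers there are chosen to keep $\alpha$ small, since the table has $\alpha$ entries.

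We ask what can be learned about this table in far fewer than $\alpha$ operations. Throughout, (2) has a modulus $\alpha\ge2$, arbitrary nonnegative integer costs $\gamma_j$, and a solution for every $t$. We write

$$D=\max_tr_t,\qquad \operatorname{cost}(x)=\sum_j\gamma_jx_j,\qquad\operatorname{res}(x)=\sum_j\alpha_jx_j\bmod\alpha .$$

Let $L$ be the largest bit length among $n$, $\alpha$ and the coefficients. Constants in $O(\cdot)$ are absolute, and solutions are listed by their nonzero entries.

**Theorem 1.** *For every integer $k\ge1$, a deterministic algorithm with running time*

$$2^{O(k)}\,(n+\alpha^{1/k})\,L^{O(1)}\tag{3}$$

*computes an integer $U$ with $D\le U\le2^{O(k)}D$, together with a table. From this table, a solution of GP($t$) of cost at most $U$ is obtained for any $t$ in time $2^{O(k)}L^{O(1)}$.*

**Corollary 1.** *Let $\alpha=\alpha_1\ge2$. In time (3) one can compute $\hat g$ with $g\le\hat g\le2^{O(k)}g$. Equation (1) can then be solved for any $\beta>\hat g$ in time $2^{O(k)}(L+\log\beta)^{O(1)}$.*

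*Proof.* Put $\hat g=U-\alpha$. Since $g\ge\alpha-1$, we have $D=g+\alpha\le3g$, which gives the bounds on $\hat g$. For $\beta>\hat g$, the table supplies $x$ with $\sum\alpha_jx_j\equiv\beta\pmod\alpha$ and $\sum\alpha_jx_j\le U<\beta+\alpha$. Hence $\sum\alpha_jx_j\le\beta$, and we make up the difference by increasing $x_1$. ∎

Thus, for every $\varepsilon>0$, a constant factor is attainable in time nearly $n+\alpha^\varepsilon$.

The exact value of $g$ is much harder to obtain. Its decision problem is $\Sigma_2^P$-complete [16, 18]. The known pseudopolynomial algorithms [5, 7, 9, 14, 17] take at least $\alpha$ steps, and Kannan's algorithm [13] is polynomial only for fixed $n$. Polynomial algorithms solve (1) when $\beta$ exceeds certain a priori bounds [2, 3], but those bounds need not lie within a constant factor of $g$. We know of no earlier constant-factor approximation of $g$ that runs in time $\alpha^{1-\Omega(1)}(nL)^{O(1)}$ on all inputs.

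The closest precedents are the algorithms of Blum, Kalai and Wasserman [6] and Wagner [22]; see also [10, 15]. They cancel one block of digits at a time by adding pairs of list elements. Wagner's algorithm finds a zero sum of $2^k$ terms in time about $\alpha^{1/(k+1)}$. These analyses assume random lists, and they do not compare the result with the optimum of a given instance.

We make that comparison with two further known ideas. One is Schreier's rewriting of a path into generators of a subgroup (see [19]). The other is to stop a shortest path search after a fixed number of vertices, as in distance oracles [20]. An additional difficulty is that Schreier's rewriting subtracts group elements, while the variables in (2) are nonnegative. We arrange that all subtractions can be absorbed into one shift, the same for every residue.

Put $d=16k$ and $\Lambda=4d\cdot100^d$.

**Proposition (shifted decoding).** *Let $\Delta>0$ be a rational number with $O(k+L)$ bits. In time (3) one can compute an integer vector $Z\ge0$ with $\operatorname{cost}(Z)\le\Lambda\Delta$, together with a decoder. On input $t$, the decoder runs in time $2^{O(k)}L^{O(1)}$ and either fails or returns an integer vector $X\ge0$ with*

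$$\operatorname{res}(X)\equiv t+\operatorname{res}(Z)\pmod\alpha,\qquad\operatorname{cost}(X)\le\Lambda\Delta.$$

*It never fails when $r_t\le\Delta$.*

A common shift does no harm when the aim is to reach every residue. This leads to the following algorithm, in which $h=\lceil\alpha^{1/d}\rceil$.

**Digit Table Algorithm.**

*Step 1.* Set $\Delta:=1/(2d\Lambda)$.

*Step 2.* Build the decoder for $\Delta$. Run it on $vh^i\bmod\alpha$ for all $0\le i<d$ and $0\le v<h$.

*Step 3.* If some run fails, double $\Delta$ and go to Step 2.

*Step 4.* Store the answers $X_{i,v}$ and $\zeta=\operatorname{res}(Z)$. Output $U=\sum_i\max_v\operatorname{cost}(X_{i,v})$.

*Proof of Theorem 1, given the Proposition.* For a residue $t$, write $(t-d\zeta)\bmod\alpha=\sum_{i<d}v_ih^i$ in base $h$. The vector $\sum_iX_{i,v_i}$ has residue $t$ and cost at most $U$. This answers the query and shows that $D\le U$.

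We have $U\le d\Lambda\Delta$ for the final $\Delta$, and no run fails once $\Delta\ge D$. If $D\ge1$, the final $\Delta$ is at most $2D$, so $U\le2d\Lambda D$. If $D=0$, the first round succeeds and the integer $U\le\frac12$ is zero. Lemma 1 below gives $D\le\alpha\max_j\gamma_j$, so there are $O(k+L)$ rounds. ∎

Section 1 reverses aggregation: it splits the congruence into $d$ equations with small coefficients and reduces the Proposition to a decoding problem over a finite field. Section 2 solves that problem and derives the other applications. Section 3 compares the result with exact methods and with lower bounds. Section 4 concludes.

## 1. Reduction of the Group Problem to Decoding over a Finite Field

### The Decoding Problem

Let $F$ be a field with $q$ elements. We are given a list $A$ of *generators*, each with a value in $F^d$ and a positive integer length. A *word* is a finite multiset of generators, and words are added as multisets. We write $\sigma(x)$ for the sum of the values in a word $x$, and $|x|$ for the sum of the lengths.

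**Theorem 2.** *Let $d,R\ge1$ be integers. In deterministic time*

$$2^{O(d)}(|A|+q^{16})(R\log(q|A|))^{O(1)}$$

*one can compute a word $z$ with $|z|\le100^dR$, together with a decoder. On input $t\in F^d$, the decoder runs in time $2^{O(d)}(R\log(q|A|))^{O(1)}$ and either fails or returns a word $x$ with*

$$\sigma(x)=t+\sigma(z),\qquad|x|\le100^dR.$$

*It never fails when $t$ is the value of a word of length at most $R$.*

Theorem 2 is proved in Section 2. We first deduce the Proposition from it.

### Short Optimal Solutions

The following lemma is due to Gomory [11].

**Lemma 1.** *GP($t$) has an optimal solution with $\prod_j(x_j+1)\le\alpha$. In particular, $\sum_jx_j<\alpha$.*

*Proof.* Let $x$ be the lexicographically least optimal solution. If the inequality fails, two distinct integer vectors $0\le y,y'\le x$ have the same residue. Both $x+y-y'$ and $x-y+y'$ are then feasible. Their average cost is optimal, so both are optimal. One of them precedes $x$, a contradiction. ∎

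Let $\ell=\lfloor\log_2\alpha\rfloor$. For $0\le i\le\ell$, the *step* $(j,i)$ has residue $2^i\alpha_j\bmod\alpha$ and cost $2^i\gamma_j$. The binary expansion of $x_j$ has at most $\log_2(x_j+1)$ ones. By Lemma 1, every residue therefore has an optimal solution made of at most $\ell$ steps.

### Disaggregating the Congruence

For $0\le t<\alpha$, let $\operatorname{dig}(t)\in\{0,\dots,h-1\}^d$ be the vector of base $h$ digits of $t$. For $y\in\mathbb Z^d$, put $\operatorname{num}(y)=\sum_{i<d}y_ih^i$. With unit vectors $e_0,\dots,e_{d-1}$, define the *carry vectors*

$$\lambda_i=he_i-e_{i+1}\quad(0\le i\le d-2),\qquad\lambda_{d-1}=\operatorname{dig}(\alpha-1)+e_0 .$$

Then $\operatorname{num}(\lambda_i)=0$ for $i\le d-2$, and $\operatorname{num}(\lambda_{d-1})=\alpha$.

We use two kinds of generators, regarded at first as integer vectors.

(i) Each step with residue $s$ and cost $c\le\Delta$ gives the generator $\operatorname{dig}(s)$, of length $\lfloor\ell c/\Delta\rfloor+1$.

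(ii) Each of the vectors $\pm\lambda_i$ is a generator of length 1.

Every entry of every generator has absolute value at most $h$.

A word $x$ defines a vector $X\ge0$: add $2^i$ to $X_j$ for each occurrence of the step $(j,i)$, and ignore the carry vectors. If $\tilde x\in\mathbb Z^d$ is the integer sum of the generators in $x$, then

$$\operatorname{res}(X)\equiv\operatorname{num}(\tilde x)\pmod\alpha,\qquad\operatorname{cost}(X)\le\frac\Delta\ell\,|x|.\tag{4}$$

**Lemma 2.** *If $r_t\le\Delta$, there is a word $x$ with $\tilde x=\operatorname{dig}(t)$ and $|x|\le4d\ell$.*

*Proof.* Take an optimal solution made of at most $\ell$ steps, with residues $s_1,s_2,\dots$. The corresponding generators have total length at most $2\ell$. We have $\sum_\nu s_\nu=t+w\alpha$ for an integer $0\le w\le\ell$. The vector

$$y=\sum_\nu\operatorname{dig}(s_\nu)-\operatorname{dig}(t)-w\lambda_{d-1}$$

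satisfies $\operatorname{num}(y)=0$ and $|y_i|\le2\ell h$ for all $i$. Because $\operatorname{num}(y)=0$, the numbers

$$w_i=h^{-(i+1)}\sum_{\nu\le i}y_\nu h^\nu\qquad(0\le i\le d-2)$$

are integers, and $y=\sum_{i\le d-2}w_i\lambda_i$. Also $|w_i|\le2\ell h/(h-1)\le4\ell$. Hence $\operatorname{dig}(t)$ is the sum of a word of length at most $2\ell+\ell+4\ell(d-1)\le4d\ell$. ∎

**Example.** The aggregated equation in the example of [5] has smallest coefficient $\alpha=41$. Among its other coefficients are $43$, $115$ and $121$, with residues $2$, $33$ and $39$. For illustration take $d=2$ and $h=7$, so that $\lambda_0=(7,-1)$ and $\lambda_1=(6,5)$. The relations $33+2\equiv35$ and $39+33\equiv31$ become

$$(5,4)+(2,0)-\lambda_0=(0,5),\qquad(4,5)+(5,4)-\lambda_1=(3,4).$$

### Proof of the Proposition

Put $R=4d\ell$ and $Q=(2\cdot100^dR+1)h$. Find a prime $q\in(Q,2Q]$ by trial division. Reduce the generators modulo $q$ and apply Theorem 2, obtaining a word $z$ and a decoder. On input $t$, run this decoder on $\operatorname{dig}(t)$. By Lemma 2, it succeeds whenever $r_t\le\Delta$.

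Suppose that it returns $x$. Each of $x$ and $z$ has at most $100^dR$ generators. The entries of $\tilde x-\tilde z-\operatorname{dig}(t)$ therefore have absolute value at most $Q<q$. They vanish modulo $q$, so they are zero. By (4), the vectors $X$ and $Z$ defined by $x$ and $z$ satisfy the required congruence, and each has cost at most $(\Delta/\ell)100^dR=\Lambda\Delta$.

Finally, $|A|=O(n\ell+d)$ and $q=2^{O(d)}\ell\,\alpha^{1/d}$. Since $d=16k$, we get $q^{16}=2^{O(k)}\ell^{16}\alpha^{1/k}$, which gives the time bound (3). ∎

## 2. Solving the Decoding Problem

We remove one dimension of $F^d$ at a time. Suppose that $\rho$ is the first radius at which a shortest path search reaches many vertices. Then a path can be cut into pieces of average cost about $\rho$ or more, all drawn from a short explicit list. The many vertices within radius $\rho$ also allow each piece to be moved into a suitable hyperplane at an extra cost $O(\rho)$. The total cost therefore grows only by a constant factor per dimension.

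### Two Lemmas on Large Sets

**Lemma 3.** *Given $q^2$ distinct points of $F^d$, one can find a linear form $\varphi:F^d\to F$ that takes every value of $F$ on them, using $O(d^2q^5)$ operations.*

*Proof.* Count the ordered pairs of points, equal or not, on which $\varphi$ agrees. For a uniformly random linear form the expected count is

$$q^2+\frac{q^2(q^2-1)}{q}<q^3+q^2 .$$

If $\varphi$ misses a value, the Cauchy–Schwarz inequality shows that the count is at least $q^4/(q-1)>q^3+q^2$. So any form whose count is at most the expectation will do.

Fix the coefficients of $\varphi$ one at a time, each time minimizing the conditional expectation. This expectation is easy to compute. A pair that differs in a coordinate not yet fixed contributes $1/q$, and the contribution of any other pair is already determined. ∎

The next lemma takes the place of subtraction. Its proof runs the pairing step of [6, 22] until the sums collide.

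**Lemma 4.** *Let $W$ be a set of $q^4$ words, each of length at most $\rho$. One can find a subset $S\subseteq W$ of $q^2$ words, a word $z$, and a word $w'$ for each $w\in S$, such that*

$$\sigma(w)+\sigma(w')=\sigma(z),\qquad|w'|\le2^d\rho,\qquad|z|\le2^d\rho .$$

*This takes $O(d^3q^5)$ operations on field elements and on words of length at most $2^d\rho$.*

*Proof.* At stage $j$ we keep a subspace $H_j$ of dimension $d-j$, and for every $w\in W$ a word $w'$ with

$$\sigma(w+w')\in H_j,\qquad|w+w'|\le2^j\rho .$$

At stage 0, take $H_0=F^d$ and let every $w'$ be empty.

Suppose that the sums $\sigma(w+w')$ take fewer than $q^2$ values. Then $q^2$ words of $W$ share one value. Let $S$ consist of these words, put $z=w+w'$ for one of them, and stop.

Otherwise, Lemma 3 gives a form $\varphi$ that takes every value on these sums. For each $w$ choose $v\in W$ with $\varphi(\sigma(v+v'))=-\varphi(\sigma(w+w'))$. Simultaneously for all $w$, replace $w'$ by $w'+v+v'$. Put $H_{j+1}=H_j\cap\ker\varphi$. The form is nonzero on $H_j$, so the dimension drops by one, and the bound on lengths doubles.

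The process stops at the latest when $\dim H_j=1$. ∎

### Constructing the Levels

At level $i$ the construction selects a radius $\rho_i$ and some words of length at most $\rho_i$, called the *pivots* of level $i$.

A *pair* $p=(x,Y)$ consists of a word $x$ and a multiset $Y$ of pivots, each labelled by its level. We write $\sigma(Y)$ for the sum of the values of these pivots, and define

$$\operatorname{val}(p)=\sigma(x)-\sigma(Y),\qquad\|p\|=|x|+\sum_{w\in Y}\rho_{\operatorname{level}(w)} .$$

We call $\|p\|$ the cost of $p$. Pairs are added componentwise, so values and costs are additive.

Level $i$ has a subspace $V_i$ of dimension $d-i$, a bound $R_i=25^iR$, and a list $M_i$ of pairs. A *route* of level $i$ is a sum of members of $M_i$, possibly empty. We maintain the following property:

$$\sigma(x)\in V_i\ \text{ and }\ \sigma(Y)\in V_i\qquad\text{for all }(x,Y)\in M_i.\tag{5}$$

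Routes then have the same property. Initially $V_0=F^d$, and $M_0$ contains the pair $(a,\emptyset)$ for every generator $a$ of length at most $R$. Put $K=q^8$.

**Procedure LEVEL($i$).**

*Step 1.* If the routes of cost at most $R_i$ take at most $K$ values, store a cheapest route for each of these values. Set $f:=i$ and stop.

*Step 2.* Let $\rho_i$ be the least integer such that the routes of cost at most $\rho_i$ take more than $K$ values. Thus $1\le\rho_i\le R_i$. Let $B$ contain a cheapest route for each value attained at cost less than $\rho_i$, so that $|B|\le K$.

*Step 3.* Take $K+1$ routes $(x,Y)$ of cost at most $\rho_i$ with distinct values. Either the $\sigma(x)$ or the $\sigma(Y)$ take at least $q^4$ values. Merging each $Y$ into one word if necessary, we obtain a set $W$ of $q^4$ words of length at most $\rho_i$. Their values are distinct, and they lie in $V_i$ by (5).

*Step 4.* Apply Lemma 4 to $W$, obtaining $S$, a word $z_i$, and the words $w'$. Apply Lemma 3 to the $q^2$ values of $S$, obtaining a form $\varphi_i$. For each $u\in F$ choose a pivot $T_i(u)\in S$ with $\varphi_i(\sigma(T_i(u)))=u$. Put $V_{i+1}=V_i\cap\ker\varphi_i$.

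*Step 5.* Write $T=T_i$. For each $p=(x,Y)\in B\cup M_i$, put $u=\varphi_i(\operatorname{val}(p))$ and $v=\varphi_i(\sigma(x))$, and form

$$p^*=\big(x+T(-v),\ \ Y+\{T(u),\,T(-v)\}\big).\tag{6}$$

For all $u,v\in F$, form

$$E(u,v)=\big(T(u)+T(v)+T(-u-v),\ \ \{T(u+v),\,T(-u-v)\}\big).\tag{7}$$

Let $M_{i+1}$ consist of the pairs (6) and (7), and run LEVEL($i+1$).

The form $\varphi_i$ vanishes on both components of every new pair, and all pivots of level $i$ have values in $V_i$. Hence (5) holds at level $i+1$. Since $\varphi_i$ is nonzero on $V_i$, the dimension drops by one. The procedure stops at the latest when $\dim V_i\le8$, so $f\le d$.

Writing $\tau(u)=\sigma(T_i(u))$, we read off from (6) and (7) that

$$\operatorname{val}(p^*)=\operatorname{val}(p)-\tau\big(\varphi_i(\operatorname{val}(p))\big),\qquad\|p^*\|\le\|p\|+3\rho_i,\tag{8}$$

$$\operatorname{val}(E(u,v))=\tau(u)+\tau(v)-\tau(u+v),\qquad\|E(u,v)\|\le5\rho_i.\tag{9}$$

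For a target $t\in F^d$, define its *residuals* $t_i\in V_i$ by

$$t_0=t,\qquad t_{i+1}=t_i-\sigma\big(T_i(\varphi_i(t_i))\big).\tag{10}$$

**Lemma 5.** *If $t$ is the value of a word of length at most $R$, then for every $i\le f$ the residual $t_i$ is the value of a route of level $i$ with cost at most $R_i$.*

*Proof.* The case $i=0$ is the hypothesis. Let $i<f$, and list the members of a route for $t_i$ of cost at most $R_i$ in any order.

Remove the longest initial segment of cost less than $\rho_i$, which may be empty. If anything remains, also remove the next member, and repeat. A segment together with the member following it costs at least $\rho_i$. The route is thus cut into $J$ pieces, where

$$1\le J\le\frac{2R_i}{\rho_i}+1\le\frac{3R_i}{\rho_i}.$$

Replace each segment by the route in $B$ with the same value, which costs no more. We obtain $p_1,\dots,p_J\in B\cup M_i$ with

$$\sum_j\operatorname{val}(p_j)=t_i,\qquad\sum_j\|p_j\|\le R_i .$$

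Put $u_j=\varphi_i(\operatorname{val}(p_j))$ and $s_j=u_1+\dots+u_j$, so that $s_J=\varphi_i(t_i)$. Consider the route of level $i+1$

$$\sum_{j=1}^Jp_j^*+\sum_{j=2}^JE(s_{j-1},u_j).$$

By (8), the first sum has value $t_i-\sum_j\tau(u_j)$. By (9), the value of the second sum telescopes to $\sum_j\tau(u_j)-\tau(s_J)$. The total value is therefore $t_i-\tau(s_J)=t_{i+1}$. The cost is at most $R_i+8\rho_iJ\le25R_i$. ∎

### Proof of Theorem 2

**The shift.** Put $N_i=\lfloor R_f/\rho_i\rfloor$ for $i<f$, and let

$$z=\sum_{i<f}N_iz_i .$$

This word does not depend on the target. Lemma 4 gives $|z|\le d\,2^dR_f$.

**The decoder.** Compute the residuals (10) and look up $t_f$ among the values stored in Step 1. If it is absent, fail. By Lemma 5, this does not happen when $t$ is the value of a word of length at most $R$.

Otherwise, let $(x_0,Y)$ be the stored route, and let $n_i$ be the number of pivots of level $i$ in $Y$. The route costs at most $R_f$, so $n_i\le N_i$. Return the word

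$$x=x_0+\sum_{i<f}T_i(\varphi_i(t_i))+\sum_{w\in Y}w'+\sum_{i<f}(N_i-n_i)z_i .$$

A pivot $w$ of level $i$ satisfies $\sigma(w')=\sigma(z_i)-\sigma(w)$. The last two sums therefore have total value $\sigma(z)-\sigma(Y)$. By (10), the first sum has value $t-t_f$. Since $\sigma(x_0)-\sigma(Y)=t_f$, we obtain $\sigma(x)=t+\sigma(z)$.

Finally,

$$|x|\le R_f+dR_f+\sum_{i<f}N_i2^d\rho_i\le(1+d+d2^d)\,25^dR\le100^dR,$$

and the same bound holds for $|z|$.

**Running time.** The lists grow additively: $|M_{i+1}|\le|M_i|+K+q^2$. By (8) and (9), each member of $M_i$ has a cost between 1 and $R_i$. All words and pairs that occur thus have size $2^{O(d)}R$.

For Steps 1–3, keep only a cheapest member of $M_i$ for each nonzero value, and of these keep only the $K+1$ cheapest. If this second pruning removes a member of cost $c$, the retained members already attain $K+1$ values at cost at most $c$. The pruning therefore changes neither $\rho_i$ nor any distance smaller than $\rho_i$.

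Run Dijkstra's algorithm from 0 with the retained members. Stop when $K+1$ vertices are settled or when the distance exceeds $R_i$. This examines $O(K^2)=O(q^{16})$ arcs. Steps 4 and 5 take $O(d^3q^5+|M_i|+K)$ operations. Summing over the levels gives the preprocessing bound. A query needs $f$ evaluations of linear forms, one table search, and the assembly of $x$. ∎

### Applications

Consider the integer knapsack problem

$$\operatorname{opt}(b)=\max\Big\{\sum_{j=1}^nc_jx_j:\ \sum_{j=1}^na_jx_j\le b,\ \ x_j\ge0\text{ integer}\Big\},$$

with integers $a_j\ge1$ and $c_j\ge0$. Let item 1 have the largest ratio $c_j/a_j$, and assume $a_1\ge2$. Put $a_{\max}=\max_ja_j$ and

$$\Gamma=\max_{b\ge a_1a_{\max}}\big(c_1b/a_1-\operatorname{opt}(b)\big).$$

For these capacities, a search that descends from the linear programming bound, like the one in [5], tests at most $\Gamma+1$ objective values.

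**Corollary 2.** *In time (3) with $\alpha=a_1$, one can compute $\hat\Gamma$ with $\Gamma\le\hat\Gamma\le2^{O(k)}\Gamma$. For any $b\ge na_1a_{\max}$, a feasible solution of value at least $c_1b/a_1-\hat\Gamma$ can then be found in time $2^{O(k)}(L+\log b)^{O(1)}$.*

*Proof.* Add a slack variable with $a_{n+1}=1$ and $c_{n+1}=0$, and put $\gamma_j=c_1a_j-a_1c_j\ge0$. Whenever $\sum_ja_jx_j=b$,

$$c_1b-a_1\sum_jc_jx_j=\sum_{j\ge2}\gamma_jx_j .$$

Consider (2) in the variables $x_2,\dots,x_{n+1}$, with coefficients $a_j$ and modulus $a_1$. A solution for $t\equiv b$ extends to a knapsack solution if its weight is at most $b$. By Lemma 1, some optimal solution has weight less than $a_1a_{\max}$. Hence $\Gamma=D/a_1$, and we take $\hat\Gamma=U/a_1$.

Reduce each entry of the table's solution modulo $a_1$. This keeps the residue, does not raise the cost, and leaves a weight below $na_1a_{\max}$. ∎

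When subtraction is allowed, the shift can be removed and each target is approximated separately.

**Corollary 3.**

*(a) In time (3) one can find, for a given $t$, a solution within a factor $2^{O(k)}$ of*

$$\min\Big\{\sum_j\gamma_j|x_j|:\ \sum_j\alpha_jx_j\equiv t\pmod\alpha,\ \ x\in\mathbb Z^n\Big\}.$$

*(b) Given a binary linear code of length $n$ with $m\le n$ parity checks and a received word, one can find a codeword whose distance from that word is within a factor $2^{O(k)}$ of the minimum. The algorithm is deterministic and takes time $2^{O(k)+m/k}n^{O(1)}$.*

*Proof.* (a) Apply the Proposition to the $2n$ coefficients $\pm\alpha_j\bmod\alpha$. Double $\Delta$ from $1/(2d\Lambda)$ until the decoder succeeds on $t$. Then $X-Z$ gives a signed solution of cost at most $2\Lambda\Delta$. If the optimum is positive, the final $\Delta$ is at most twice the optimum. If it is zero, the first round gives an integer cost below 1.

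(b) Pad the columns of the parity check matrix with zeros and regard them as elements of $F^d$, where $|F|=2^{\lceil m/d\rceil}$. Give each column length 1. If the syndrome is nonzero, apply Theorem 2 with $R=1,2,\dots,m$ until the syndrome is decoded. This happens at the latest when $R$ equals the minimum error weight. In characteristic 2, the word $x+z$ has the required syndrome. Reduced modulo 2, it is an error vector of weight at most $2\cdot100^dR$. ∎

In particular, for every fixed $\delta>0$, the nearest codeword is approximated within a factor $O(m^\delta)$ in time $2^{O_\delta(m/\log m)}n^{O(1)}$, with no assumption on the code.

## 3. Comparison with Exact Methods and Lower Bounds

Table I lists algorithms for the Frobenius number. Factors polynomial in $L$ are omitted.

**Table I. Computing the Frobenius Number**

| Method | Guarantee | Time |
|---|---|---|
| Residue table [5] | exact | $\min(n\alpha,\ n+\alpha^2)$ |
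| Min-plus convolution [14] | exact | $n$ plus one convolution of length $\alpha$ |
| Fast Fourier transform [9, 14] | exact | $n+\max_j\alpha_j$ |
| Geometry of numbers [13] | exact | polynomial for fixed $n$ |
| Corollary 1 | factor $2^{O(k)}$ | $2^{O(k)}(n+\alpha^{1/k})$ |

The convolution in the second row can now be computed in truly subquadratic time for polynomially bounded data [4]. It still takes at least $\alpha$ steps. We next show that two features of our results cannot simply be removed.

### The Shift Cannot Be Dropped

Under the Strong Exponential Time Hypothesis (SETH), CP($\beta$) cannot be solved in time $\beta^{1-\varepsilon}(n\log\beta)^{O(1)}$ for any $\varepsilon>0$; see [1] and the discussion in [14].

Fix a constant $C\ge1$ and an instance of (1) with all $\alpha_j\le\beta$. Choose a modulus $\alpha\equiv1\pmod{\alpha_1}$ with $C\beta<\alpha=O(C\beta)$, and put $\gamma_j=\alpha_j$. If (1) is consistent, then $r_\beta=\beta$. Otherwise $r_\beta\ge\beta+\alpha>C\beta$.

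Hence, under SETH, an individual value $r_t$ cannot be approximated within any constant factor in time $\alpha^{1-\varepsilon}(nL)^{O(1)}$. Theorem 1 shows that the maximum of these values can.

### Constant Factors Are NP-Hard

We adapt the set cover reduction that Guruswami, Micciancio and Regev [12] gave for the covering radius of codes. In a cyclic group the carries must also be controlled.

**Theorem 3.** *Suppose that $N$ sets, each of size at most $s$, cover a universe of $m\ge1$ elements, and that a smallest cover uses $\kappa$ sets. There is an explicit equation (1) with smallest coefficient $\alpha=(s+1)^m$ and at most $1+N(s+1)^s$ coefficients, all less than $2\alpha$, for which*

$$\tfrac12\kappa\alpha\le g+1\le\kappa\alpha .$$

*Proof.* Identify the elements with the digit positions $0,\dots,m-1$ in base $s+1$. A *pattern* of a set is an integer in $(0,\alpha)$ whose nonzero digits all lie in that set. The coefficients are $\alpha$ and the numbers $\alpha+p$, for all patterns $p$ of all sets.

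Every $t\in[0,\alpha)$ is a sum of at most $\kappa$ patterns: assign each position to one set of a smallest cover. So the coefficients have greatest common divisor 1, and $r_t\le\kappa\alpha+t$. This gives $g+1\le\kappa\alpha$.

Now let an optimal solution for $t=\alpha-1$ use $J$ patterns, counted with multiplicity. Their sum is at least $\alpha-1$, so $r_t\ge J\alpha+\alpha-1$ and $g+1\ge J\alpha$. Fix a set for each of these patterns, and let $n_i$ be the number of these $J$ sets that contain position $i$.

Add the patterns in base $s+1$, and let $y_i$ be the carry into position $i$. Then $y_0=0$ and

$$(s+1)y_{i+1}\le sn_i+y_i .$$

Summing over $i$ gives $\sum_iy_i\le\sum_in_i\le sJ$. The lowest $m$ digits of the sum all equal $s$, so $n_i=0$ forces $y_i\ge s$. At most $J$ positions are therefore uncovered. Covering each of them by one more set gives $\kappa\le2J$. ∎

Trevisan [21] proved that, for every sufficiently large constant $s$, it is NP-hard to approximate $\kappa$ within a factor $\ln s-O(\ln\ln s)$. For constant $s$, the construction above takes polynomial time. Hence *approximating the Frobenius number within any constant factor is NP-hard*.

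The construction also bears on the exponent in (3). A $C$-approximation of $g$ in time $\alpha^{o(1)}n^{O(1)}$, for a constant $C$, would give a $2C$-approximation of $\kappa$ in time $2^{o(m)}N^{O(1)}$ for every fixed $s$.

## 4. Concluding Remarks

The residue table of a knapsack equation has $\alpha$ entries, and under SETH no single entry can be approximated substantially faster than that. Its largest entry can be approximated within a constant factor in time nearly $n+\alpha^\varepsilon$, for any $\varepsilon>0$. The same computation solves the equation for all right hand sides above the estimate.

The result is asymptotic. The constants are large and have not been optimized, and we report no computational experiments. The algorithm makes no claim about consistency below $\hat g$.

Three questions remain open.

1. Can the factor $2^{O(k)}$ be replaced by $2^{o(k)}$? We expect this to require an improvement of Wagner's algorithm on random data.
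2. What is the smallest factor attainable in time $\alpha^{1-\Omega(1)}(nL)^{O(1)}$?
3. Does Theorem 1 hold for every finite abelian group, and so for Gomory's relaxation of a general integer program? Our proofs cover cyclic groups and the vector spaces of Theorem 2.
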